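\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip}
\usepackage[dvipsnames]{xcolor}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue!70!black,citecolor=blue!70!black,hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
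\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\piref}{\pi_{\mathsf{ref}}}
\newcommand{\pistar}{\pi^{\star}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\rhat}{\widehat{r}}
\newcommand{\rstar}{r^{\star}}
\newcommand{\jmax}{j_{\max}}
\newcommand{\mainalg}{\texttt{RewindingPessimism}}
\newcommand{\audit}{\texttt{Audit}}
\newcommand{\trace}{\texttt{Trace}}

\title{Can Rewinding Beat the Coverage Skyline?\\
Depth, Coverage, and Optimality with Prefix-Accurate Reward Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference-time alignment spends computation to extract a good response from a base policy, guided by an imperfect reward model. If the reward model has root-mean-square error $\eps$ under the base policy, the optimal regret is $\eps\sqrt{C}$, and independent sampling attains it \citep{huang2025}. Here $C$ is the coverage coefficient of the comparator, which is typically exponential in the number of steps $H$ in a response.

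We study this problem under the stronger assumption that the error bound also holds when the base policy is restarted from any partial response. The optimal regret then depends on the ability to \emph{rewind}, that is, to regenerate from a prefix of an earlier response.
\begin{enumerate}
\item Consider comparators that at most double the probability of each step. If generations can be nested to depth $D<\log_2 C$, the minimax regret is $\min\{1,\eps C^{1/(2D)}\}$ up to logarithmic factors. Independent sampling is the case $D=1$. The lower bound holds for every sample budget, on an action set that grows with the budget.
\item We introduce \mainalg, which takes $\eps$ and $C$ as inputs and uses no process verifier. For every base policy and every fixed $\delta>0$, it has regret $\widetilde O(\eps(1+\cS))$ with $\widetilde O(C^{1+\delta}/\eps^2)$ generations, where $\widetilde O$ hides powers of $\log(CH/\eps)$. The quantity $\cS$ is a martingale Hardy norm of the comparator's likelihood ratio. It is always at most $\sqrt C$, and it is $O(\log C)$ for the comparators above. Regret of order $\eps\cS$ is unavoidable when $\eps$ is small, and $\Omega(C)$ generations are necessary in the worst case.
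\end{enumerate}
\end{abstract}

\section{Introduction}
\label{sec:intro}

A language model can be improved at inference time by generating several responses and letting a reward model choose among them \citep{stiennon2020,snell2024}. The gains are limited by \emph{reward hacking}: a large pool of candidates contains responses that the reward model scores highly by mistake \citep{gao2023}.

\citet{huang2025} quantified this limit. Suppose the reward model has mean-squared error $\eps^2$ on responses from the base policy, and we wish to compete with a policy whose coverage coefficient is $C$. They proved that no algorithm can guarantee regret below the \emph{skyline} $\eps\sqrt C$, and they matched it by rejection sampling from independent responses. This skyline is severe for long responses. A comparator that makes the better of two equally likely choices at each of $H$ steps has $C=2^H$, so the guarantee is vacuous unless $\eps$ is exponentially small. They asked whether algorithms that use more of the structure of the base policy can do better.

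We use one piece of structure, which is that a partial response is itself a prompt. The base policy can be restarted from it, and a reward model that is accurate for every prompt is accurate there too. Such a reward model can still be badly wrong on rare responses, but the ways in which it can be wrong are constrained. Its expected error can move by a large amount on a very unlikely event, and only by $O(\eps)$ on an event of constant probability. A high score that is reached through a few moderately likely events is therefore real, even if the response as a whole is extremely rare. Independent samples do not show how a score was reached, while regenerating from prefixes does. We determine how much this information is worth.

\paragraph{Our framework.}
A response consists of $H$ steps from an arbitrary finite action set, generated by a base policy $\piref$. The true reward $\rstar$ is unknown and unrestricted. The reward model $\rhat$ scores only complete responses.

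\begin{tcolorbox}[title=Inference-Time Alignment with Rewinding,colframe=blue!40!black,colback=blue!2!white,fonttitle=\bfseries]
Suppose $\rhat-\rstar$ has variance at most $\eps^2$ under $\piref(\cdot\mid u)$ for every prefix $u$. By repeatedly choosing a prefix of an earlier response, completing it with $\piref$, and scoring the result with $\rhat$, produce a response with high true reward $\rstar$.
\end{tcolorbox}

We address two questions.
\begin{itemize}
\item[\textbf{Q1:}] \textbf{Regret.} \emph{Which notion of coverage governs the best possible regret?}
\item[\textbf{Q2:}] \textbf{Compute.} \emph{How many generations are needed to attain it, and how deeply must they be nested?}
\end{itemize}
The accuracy assumption is stronger than that of \citet{huang2025}, who impose it only at the empty prefix. Their lower bound shows that some strengthening is needed for any improvement. If accuracy is known only on a given set of prefixes, such as the boundaries between turns, our results apply with the steps cut at those prefixes (Remark~\ref{rem:trusted}).

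\subsection{Contributions}

\paragraph{Statistical framework and a new skyline (Section~\ref{sec:framework}).}
Under prefix accuracy, $\sqrt C$ is replaced by a \emph{stepwise coverage coefficient} $\cS$. For every base policy, regret $O(\eps\cS)$ is attainable with unlimited computation, and it is unimprovable for small $\eps$. If the comparator multiplies the probability of each step by at most $A$, then $\cS\le 2\sqrt A\log(2C)$, with no dependence on $H$. These facts follow from classical martingale inequalities and set the target for our two main results.

\paragraph{Limitations of shallow algorithms (Section~\ref{sec:lower}).}
The \emph{depth} of an algorithm is the length of its longest chain of responses in which each is regenerated from a prefix of the previous one. For $A=2$ and $D<\log_2C$, we show that every algorithm of depth $D$ has worst-case regret $\Omega(\min\{1,\eps C^{1/(2D)}/\sqrt D\})$. This holds for any number of samples, provided that the action set is large enough. In particular, Best-of-N and inference-time pessimism remain at the old skyline, which is exponentially above the new one.

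\paragraph{Near-optimal algorithm: \mainalg{} (Section~\ref{sec:algorithm}).}
We give one algorithm, tuned using $\eps$ and a bound $C$ on the coverage, with the following guarantees up to powers of $\log(CH/\eps)$.
\begin{enumerate}
\item At every depth $D$, it matches the lower bound above.
\item At depth $O(\log C/\log\log C)$, it has regret $\eps(1+\cS)$ for every base policy and every comparator with coverage at most $C$. It uses $C^{1+\delta}/\eps^2$ generations for any fixed $\delta>0$, and $\Omega(C)$ are necessary in the worst case.
\end{enumerate}
The algorithm has no access to the true reward. For each level of the reward model, it either finds a safe way to reach that level, or establishes that no well-covered comparator reaches it often.

\subsection{Related Work}

The closest work is \citet{huang2025}, from which we take the formulation in terms of regret, coverage and mean-squared error. Later work has studied win-rate objectives \citep{sriraman2026}, rules that adapt to the tail of the reward \citep{hsu2026}, uncertainty penalties \citep{yu2026}, and beam search \citep{he2026}. \citet{jia2025} replace trajectory coverage by state-action coverage when the error is a sum of per-step terms and the policies are Markov. Those two coefficients coincide when the state is the whole prefix, as it is here. We do not know of an earlier bound that improves on $\eps\sqrt C$ to $\eps\cdot\mathrm{polylog}$ under our assumption for general action sets.

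Backtracking and particle methods have been analyzed by \citet{rohatgi2025}, \citet{golowich2026} and \citet{zhu2026}. Those works assume a process verifier and use it to lower the cost of sampling according to a given terminal reward. \citet{azarmehr2026} study how to reach a target quickly when generation can be resumed from any earlier state, which is the form of access we use. Our use of rewinding is statistical: it tells the algorithm how far the terminal reward can be trusted.

Our assumption says that the error is a martingale of bounded mean oscillation \citep{john1961}, and $\cS$ is the dual conditional Hardy norm \citep{fefferman1971,garsia1973,herz1974}. The dichotomy behind our algorithm is in the spirit of the theorem of \citet{garnett1978} on the distance from a BMO function to $L^\infty$. The difference is that we allow arbitrary branching and must decide the dichotomy from few samples. Geometric thresholds are standard in multilevel splitting \citep{kahn1951}, and \citet{kapralov2020} used early termination to control the cost of recursive sampling tests. The lower bound builds on an idea from the theory of adapted distributions \citep{hoover1984}: two processes can agree on many levels of iterated conditional expectations and differ in when information is revealed.

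\section{A Statistical Framework for Alignment with Rewinding}
\label{sec:framework}

We fix a prompt and omit it from the notation. A response is a sequence $y\in\cA^H$, where the action set $\cA$ is finite but may be arbitrarily large. An action may be a token, a reasoning step, or a whole turn. We write $|u|$ for the length of a prefix $u$ and $\varnothing$ for the empty prefix. The base policy $\piref$ is a distribution on responses, and $\piref(\cdot\mid u)$ is its conditional law given the prefix $u$. We consider only prefixes and policies supported by $\piref$.

The true reward $\rstar$ and the reward model $\rhat$ map $\cA^H$ to $[0,1]$. The value of a policy is $J(\pi)=\E_\pi[\rstar(y)]$. If an algorithm's output has law $\pihat$, its regret against a comparator $\pistar$ is $J(\pistar)-J(\pihat)$. The coverage coefficient of \citet{huang2025} is $\cC^{\pi}=\E_{\pi}[\pi(y)/\piref(y)]$.

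\paragraph{Reward model quality.}
For a function $f$ on responses, define
\[
\|f\|_*^2=\max_{u}\ \Var_{y\sim\piref(\cdot\mid u)}\big(f(y)\big),
\]
where $u$ ranges over all prefixes, including the empty one.

\begin{assumption}[Prefix accuracy]
\label{ass:main}
For a known $\eps\in(0,1]$, we have $\|\rhat-\rstar\|_*\le\eps$.
\end{assumption}

When the rewards depend on the concatenated text, this follows from the mean-squared error condition of \citet{huang2025}, imposed on each prompt obtained by appending a prefix. Only the variance is constrained, so a bias that depends on the prefix is allowed. The assumption does not make the pointwise error small. For example, the error can equal $1$ on all responses whose first action lies in a set of probability $\eps^2$.

\begin{remark}[Accuracy on a subset of prefixes]
\label{rem:trusted}
Suppose the variance bound is known only on a given set of token prefixes that contains $\varnothing$. Cut each response at the prefixes in this set, treat the pieces as actions, and pad with a null action. Assumption~\ref{ass:main} holds for the resulting problem. The set $\{\varnothing\}$ gives $H=1$, which is the setting of \citet{huang2025}. The pieces can have tiny probabilities, so it is important that our bounds are independent of the action set.
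\end{remark}

\paragraph{Measuring computation by queries and depth.}

\begin{definition}[Rewind-and-evaluate framework]
In each query, the algorithm chooses $u$ to be either $\varnothing$ or a prefix of an earlier response $y'$. It receives a fresh response $y\sim\piref(\cdot\mid u)$ and the value $\rhat(y)$. The depth of $y$ is $1$ in the first case, and one more than the depth of $y'$ in the second. An algorithm has query complexity $N$ and depth $D$ if it always makes at most $N$ queries, each of depth at most $D$. It may output any response.
\end{definition}

Algorithms of depth one draw independent samples, as in the sample-and-evaluate framework of \citet{huang2025}. That framework also reveals likelihoods. Our algorithm does not use them, and our lower bounds hold even if $\piref$ is known.

\subsection{A Skyline for Performance: Stepwise Coverage}

For a policy $\pi$, the likelihood ratio $W_h=\pi(y_{1:h})/\piref(y_{1:h})$ is a martingale under $\piref$, and
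\[
\cC^\pi-1=\E_{\piref}\Big[\sum_{h=1}^H\Var_{\piref}(W_h\mid y_{1:h-1})\Big].
\]
The old skyline involves the square root of this expectation. Moving the root inside gives the \emph{stepwise coverage coefficient}
\begin{equation}
\cS^\pi=\E_{\piref}\Bigg[\sqrt{\sum_{h=1}^H\Var_{\piref}(W_h\mid y_{1:h-1})}\Bigg].
\end{equation}

\begin{proposition}[Stepwise coverage is the skyline]
\label{prop:skyline}
Fix any base policy.
\begin{enumerate}
\item Under Assumption~\ref{ass:main}, a maximizer $\pihat$ of $\E_\pi[\rhat]-\sqrt2\,\eps\,\cS^\pi$ satisfies $J(\pistar)-J(\pihat)\le2\sqrt2\,\eps\,\cS^{\pistar}$ for all $\pistar$.
\item For every policy $\pi$ there is $\eps_0>0$ with the following property. For every $\eps\le\eps_0$ and every algorithm, there are rewards satisfying Assumption~\ref{ass:main} and a comparator with $\cS^{\pistar}\le\cS^\pi$ against which the regret is at least $\eps\cS^\pi/2$.
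\end{enumerate}
\end{proposition}

The restriction on $\eps$ serves only to keep the rewards in $[0,1]$.

\begin{proposition}[Comparison with sequence-level coverage]
\label{prop:compare}
Every policy satisfies $\cS^\pi\le\sqrt{\cC^\pi-1}$, with equality when $H=1$. If $\pi(a\mid u)\le A\cdot\piref(a\mid u)$ for all prefixes $u$ and actions $a$, then
\[
\cS^\pi\le2\sqrt A\,\big(D_{\mathsf{KL}}(\pi\,\|\,\piref)+\log 2\big)\le 2\sqrt A\,\log(2\cC^\pi).
\]
\end{proposition}

We say that such a policy has \emph{step ratio} at most $A$. The maximizer in Proposition~\ref{prop:skyline} depends on $\rhat$ at all $|\cA|^H$ responses. The rest of the paper determines what can be achieved from samples.

\paragraph{Additional notation.}
We write $f\lesssim g$ if $f\le c\cdot g$ for an absolute constant $c$, and $[n]=\{1,\dots,n\}$.

\section{Understanding Shallow Algorithms: The Necessity of Depth}
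\label{sec:lower}

If every action has probability at least $\alpha$, then every policy has step ratio at most $1/\alpha$. The Best-of-N policy has coverage at most $N$, so its stepwise coverage is $O(\alpha^{-1/2}\log (2N))$. Its overoptimization therefore grows at most logarithmically in $N$, which agrees with the functional form fitted by \citet{gao2023}.

Language models have very rare actions, and then this bound is of no use. A single rare action can inflate the score as much as many good choices can raise it. Our first main result shows that telling these cases apart requires depth.

\begin{theorem}[Lower bound for depth $D$]
\label{thm:lower}
Let $H>D\ge1$ and $N\ge1$ be integers, let $C=2^H$, and let $\eps\in(0,1]$. There is an action set, with $\piref$ uniform, such that the following holds. For every algorithm with depth $D$ and query complexity $N$, there are rewards satisfying Assumption~\ref{ass:main} and a comparator $\pistar$ with step ratio at most $2$ and $\cC^{\pistar}\le C$ for which
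\[
J(\pistar)-J(\pihat)\ \ge\ \frac16\min\bigg\{1,\ \frac{\eps\cdot C^{1/(2D)}}{\sqrt D}\bigg\}.
\]
\end{theorem}

The right-hand side does not depend on $N$. The action set does, through $O(\log N)$ irrelevant bits in each action. The comparator has $\cS^{\pistar}\lesssim\log C$, so the skyline for these instances is $O(\eps\log C)$, whereas independent sampling cannot improve on $\eps\sqrt C$. To come within a power of $\log C$ of the skyline when $\eps=1/C$, an algorithm needs depth $\Omega(\log C/\log\log C)$.

\begin{remark}[Proof technique]
A response determines hidden bits $\sigma_D,\sigma_{D-1},\dots,\sigma_0$ in this order, and $\rhat$ reveals $\sigma_0$. For $i\ge1$, the bit $\sigma_i$ has no effect on the probability that $\sigma_{i-1}=1$. It controls only whether $\sigma_{i-1}$ is decided gradually or by a single action. The reward model is wrong exactly when a single action sets one of these later bits to $1$. Each level of nesting can expose only one more bit, so an algorithm of depth $D$ learns nothing about $\sigma_D$.
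\end{remark}

\section{A Near-Optimal Algorithm: Rewinding Pessimism}
\label{sec:algorithm}

We now present \mainalg, which matches Theorem~\ref{thm:lower} at every depth and reaches the skyline, both up to logarithmic factors. We describe the algorithm first and then state its guarantees.

\subsection{The Rewinding Pessimism Algorithm}

The algorithm is built on a test of whether a set $G=\{y:\rhat(y)\ge v\}$ can be reached safely. The test has a tolerance $M$ and a resolution $B$. It looks for a way to reach $G$ in at most $D$ moves, each of which has probability roughly $1/(MB)$ or more under the base policy. One such move changes the expected error of the reward model by $O(\eps\sqrt{MB})$. Algorithm~\ref{alg:main} finds a reachable level for each tolerance, subtracts the accumulated error, and takes the best result.

\begin{algorithm}[ht]
\caption{Rewinding Pessimism (\mainalg)}
\label{alg:main}
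\begin{algorithmic}[1]
\Statex \textbf{input:} accuracy $\eps$, integers $B\ge2$ and $D\ge1$.
\State Set $L=\lceil\log_2(64B^DH/\eps^2)\rceil$, $k=18L$, $\lambda=5\eps D\sqrt B$, and $\jmax=2+\lceil\log_2(1/\eps)\rceil$.
\For{$j=2,\dots,\jmax$}
\State Set $M=4^j$. To \emph{test} a level $v$, set $G=\{y:\rhat(y)\ge v\}$ and call $\audit(\varnothing,D,M)$.
\State Test level $0$, which always succeeds. Regard level $(\lfloor1/\eps\rfloor+1)\eps$, for which $G$ is empty, as failed.
\State Bisect over multiples of $\eps$ to find $v_j$ such that $v_j$ succeeded, with output $z_j$, and $v_j+\eps$ failed.
\EndFor
\State \textbf{return} $z_j$ for the smallest $j$ that maximizes $v_j-\lambda2^j$.
\end{algorithmic}
\end{algorithm}

The test consists of the two mutually recursive routines in Algorithm~\ref{alg:audit}. They work with \emph{candidates} $(y,\tau,z)$. Here $y\in G$ is a sampled response, the \emph{anchor} $y_{1:\tau}$ is a prefix from which $G$ has been found to be safely reachable, and the \emph{witness} $z\in G$ is a response obtained safely from the anchor.

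The routine \audit{} samples completions of a prefix and filters them in stages. It succeeds as soon as enough candidates remain, and the required number falls by a factor of $B$ at each stage. Between stages, \trace{} locates a step of $y$ at which surviving candidates become common. If they were at most about $M$ times rarer just before that step, the anchor moves back. Otherwise the step is treated as a possible hack, and the candidate is discarded.

\begin{algorithm}[ht]
\caption{Subroutines \audit{} and \trace}
\label{alg:audit}
\begin{algorithmic}[1]
\Statex \textbf{parameters:} set $G$, integers $M\ge16$, $B$, $k$. Every call draws fresh samples.
\Statex \textbf{procedure} $\audit(u,t,m)$, where $m\in\{1,M\}$:
\State Draw $kmB^t$ responses from $\piref(\cdot\mid u)$. For each such $y$ in $G$, create the candidate $(y,H,y)$.
\For{$s=1,\dots,t$}
\If{at least $kB^{t-s}$ candidates remain}
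\State \textbf{succeed} at stage $s$ and \textbf{return} the witness of the first remaining candidate.
\EndIf
\If{$s<t$}
\State Replace each candidate $c$ by $\trace(c,s)$. Delete those that equal $\bot$ or have $\tau<|u|$.
\EndIf
\EndFor
\State \textbf{fail}.
\Statex
\Statex \textbf{procedure} $\trace((y,\tau,z),s)$:
\State Set $\mathit{lo}=-1$ and $\mathit{hi}=\tau+1$.
\While{$\mathit{hi}-\mathit{lo}>1$}
\State Let $h=\lfloor(\mathit{lo}+\mathit{hi})/2\rfloor$. If $\audit(y_{1:h},s,1)$ succeeds, set $\mathit{hi}=h$. Otherwise set $\mathit{lo}=h$.
\EndWhile
\If{$\mathit{lo}=\tau$} \textbf{return} $(y,\tau,z)$.
\EndIf
\If{$\mathit{lo}\ge0$ and $\audit(y_{1:\mathit{lo}},s,M)$ succeeds with output $z'$} \textbf{return} $(y,\mathit{lo},z')$.
\EndIf
\State \textbf{return} $\bot$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

\begin{theorem}[Guarantee for \mainalg]
\label{thm:main}
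Suppose Assumption~\ref{ass:main} holds, and let $B\ge2$ and $D\ge1$ be integers. \mainalg{} has depth $D$ and query complexity
\[
N\lesssim \frac{L^3}{\eps^2}\cdot B^D\cdot(19L^2)^{D-1},\qquad\text{where } L=\lceil\log_2(64B^DH/\eps^2)\rceil.
\]
For every base policy and every comparator $\pistar$, its output satisfies
\begin{equation}
\label{eq:main}
J(\pistar)-J(\pihat)\ \lesssim\ \eps\sqrt B\cdot D^{3/2}\log(2/\eps)\cdot\bigg(1+\cS^{\pistar}+\sqrt{\frac{\cC^{\pistar}}{B^D}}\bigg).
\end{equation}
\end{theorem}

With $D=1$ and $B=2$, this recovers the rate $\eps\sqrt{\cC^{\pistar}}$ up to a logarithm. Each further level of depth divides the coverage coefficient by $B$, while the regret pays the factor $\sqrt B$ only once. A polylogarithmic $B$ gives the skyline.

\begin{corollary}[Attaining the skyline]
\label{cor:skyline}
Suppose Assumption~\ref{ass:main} holds. Let $C\ge2$, $\delta\in(0,1]$ and $\ell=\log_2(16CH/\eps)$. For a suitable choice of $B$ and $D\lesssim1+\log C/\log\ell$, \mainalg{} makes at most $\ell^{O(1/\delta)}\cdot C^{1+\delta}/\eps^2$ queries, and
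\[
J(\pistar)-J(\pihat)\le\ell^{O(1/\delta)}\cdot\eps\,(1+\cS^{\pistar})\qquad\text{for all $\pistar$ with $\cC^{\pistar}\le C$.}
\]
If $\pistar$ also has step ratio at most $A$, the regret is at most $\ell^{O(1/\delta)}\cdot\eps\sqrt A$.
\end{corollary}

\paragraph{Lower bounds and compute-optimality.}
Let $\mathrm{Reg}_D(\eps,H)$ be the minimax regret of depth-$D$ algorithms whose query complexity is bounded by a function of $(\eps,H,D)$. The worst case is taken over all action sets, base policies and rewards that satisfy Assumption~\ref{ass:main}, and over all comparators with step ratio at most $2$. These comparators have coverage at most $C=2^H$.

\begin{corollary}[Optimal trade-off between depth and regret]
\label{cor:depth}
For $1\le D<H$ and $C=2^H$,
\[
\min\Big\{1,\ \eps\,C^{1/(2D)}\cdot D^{-1/2}\Big\}\ \lesssim\ \mathrm{Reg}_D(\eps,H)\ \lesssim\ \min\Big\{1,\ \eps\,C^{1/(2D)}\cdot D^{3/2}\log(2C)\log(2/\eps)\Big\}.
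\]
\end{corollary}

Rewinding removes the polynomial dependence of the regret on $C$. It cannot do the same for the number of queries, even with a perfect reward model.

\begin{proposition}[Query complexity lower bound]
\label{prop:query}
Let $C=2^H$. For every algorithm of any depth with query complexity $N\le C/2-1$, there is an instance with $\rhat=\rstar$, and a comparator with step ratio $2$ and coverage $C$, against which the regret is at least $1/2$.
\end{proposition}

Thus the exponent of $C$ in the query complexity of Corollary~\ref{cor:skyline} is optimal up to $\delta$.

\paragraph{Parameter tuning and practicality.}
The algorithm is tuned using $\eps$ and a bound on the coverage, which are also the quantities that determine the optimal regularization in \citet{huang2025}. We do not claim that the factor $\eps^{-2}$ in the query complexity is optimal. The logarithmic factors are large, and we have not evaluated the algorithm empirically.

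\paragraph{Overview of analysis.}
Let $V_s(u)$ be the probability that a completion of $u$ is still a candidate at stage $s$. The proof has three parts.

First, \emph{success is safe} (Lemma~\ref{lem:sound}). An audit succeeds at stage $s$ only if $V_s(u)\gtrsim B^{-s}/M$, and the anchor of a surviving candidate has $V_s\lesssim B^{-(s-1)}$. Conditioning on survival can therefore raise the probability of a set of anchors by a factor of at most $O(MB)$. Kolmogorov's maximal inequality then bounds the change in expected error by $O(\eps\sqrt{MB})$. These changes add along the chain of anchors, although the likelihood ratios multiply.

Second, \emph{failure constrains every comparator} (Lemma~\ref{lem:complete}). A candidate is discarded only if some $V_s$ jumps by a factor of order $M$ in one step. Each $V_s$ is a supermartingale, so from any prefix a future jump of this kind has probability $O(D/M)$. The indicator of such a jump therefore has small norm $\|\cdot\|_*$, and by duality a comparator with small stepwise coverage rarely makes one. The remainder of $G$ has base probability $O(B^{-D}/M)$.

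Third, \emph{the recursion is cheap} (Lemma~\ref{lem:cost}). An audit stops as soon as many candidates survive, so few candidates reach the expensive stages. Also, both arguments above work with any step at which the threshold is crossed. Bisection finds such a step even though $V_s$ need not be monotone along a response. Testing every prefix would instead cost a factor of $H$ at each level of depth.

\section{Conclusion}

When a reward model is accurate from every prefix, additional computation can reveal whether a high score should be trusted. With large action sets, the amount revealed is limited by the depth of the computation, however many samples are drawn. For comparators with step ratio at most $2$, depth $D$ gives regret $\eps C^{1/(2D)}$ up to logarithmic factors, and logarithmic depth removes the polynomial dependence on coverage. Several questions remain.
\begin{itemize}
\item \emph{Unknown regions of accuracy.} We assume that the prefixes at which the reward model is accurate are known. Can they be identified from a small number of true labels?
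\item \emph{Training for prefix accuracy.} Assumption~\ref{ass:main} concerns completions that share a prefix. Which methods of collecting preference data enforce it?
\item \emph{Amortizing the audit.} The functions $V_s$ are defined without the true reward. If they could be learned across prompts, much of the sampling cost might be moved to training time.
\end{itemize}

\clearpage
\appendix
\part*{Proofs}

\section{Proofs from Section~\ref*{sec:framework}}

In this section, expectations and variances without a subscript are under $\piref$, and $\E_h$ denotes conditioning on $y_{1:h}$.

\subsection{Background}

The following lemma is the classical duality between the conditional Hardy and BMO spaces \citep{garsia1973,herz1974}. We include a proof to fix the constants.

\begin{lemma}[Duality]
\label{lem:duality}
For every policy $\pi$ and function $f$,
\[
|\E_\pi[f]-\E[f]|\le\sqrt2\,\|f\|_*\,\cS^\pi.
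\]
Conversely, for every $\pi$ there is $f$ with $\|f\|_*\le1$, $\E[f]=0$ and $\E_\pi[f]=\cS^\pi$.
\end{lemma}

\begin{proof}
Let $f_h=\E_h[f]$, and define
\[
a_h=\Var(W_h\mid y_{1:h-1}),\qquad b_h=\Var(f_h\mid y_{1:h-1}),\qquad s_h=\sqrt{a_1+\dots+a_h},
\]
with $s_0=0$. These three quantities are functions of $y_{1:h-1}$, and $\cS^\pi=\E[s_H]$. We use the convention $0/0=0$. Martingale increments are orthogonal, so
\begin{equation}
\label{eq:tail}
\E_{h-1}\Big[\sum_{i\ge h}b_i\Big]=\Var(f\mid y_{1:h-1})\le\|f\|_*^2
\end{equation}
and
\begin{equation}
\label{eq:cov}
\E_\pi[f]-\E[f]=\Cov(W_H,f)=\E\sum_h\Cov(W_h,f_h\mid y_{1:h-1})\le\E\sum_h\sqrt{a_hb_h}.
\end{equation}
By Cauchy--Schwarz, the last expression is at most $(\E\sum_ha_h/s_h)^{1/2}(\E\sum_hs_hb_h)^{1/2}$. We have $a_h/s_h\le2(s_h-s_{h-1})$, so $\E\sum_ha_h/s_h\le2\cS^\pi$. By \eqref{eq:tail},
\[
\E\sum_hs_hb_h=\E\sum_h(s_h-s_{h-1})\,\E_{h-1}\Big[\sum_{i\ge h}b_i\Big]\le\|f\|_*^2\,\cS^\pi.
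\]
Applying this to $f$ and $-f$ proves the inequality.

For the converse, let $c_h=\E_{h-1}[1/s_H]$ if $a_h>0$, and $c_h=0$ otherwise. Set $f=\sum_hc_h(W_h-W_{h-1})$, which has mean zero. By Jensen's inequality, $b_h=c_h^2a_h\le\E_{h-1}[a_h/s_H^2]$. Since $\sum_ha_h/s_H^2\le1$, the identity in \eqref{eq:tail} gives $\|f\|_*\le1$. The identity in \eqref{eq:cov} gives $\E_\pi[f]=\E\sum_hc_ha_h=\E[s_H]$.
\end{proof}

\subsection{Proof of Proposition~\ref*{prop:skyline}}

Let $e=\rhat-\rstar$. By Lemma~\ref{lem:duality} and the definition of $\pihat$,
\[
J(\pihat)+\E[e]\ \ge\ \E_{\pihat}[\rhat]-\sqrt2\eps\cS^{\pihat}\ \ge\ \E_{\pistar}[\rhat]-\sqrt2\eps\cS^{\pistar}\ \ge\ J(\pistar)+\E[e]-2\sqrt2\eps\cS^{\pistar}.
\]
This proves the first part.

For the second part, take $f$ from the converse in Lemma~\ref{lem:duality}, and let $\eps_0=1/(1+2\max_y|f(y)|)$. Set $\rhat\equiv1/2$, which determines the law $\pihat$ of the algorithm's output. If $\E_{\pihat}[f]\le\cS^\pi/2$, take $\rstar=1/2+\eps f$ and $\pistar=\pi$. Otherwise, take $\rstar=1/2-\eps f$ and $\pistar=\piref$, which has $\cS^{\pistar}=0$. In both cases $\rstar$ takes values in $[0,1]$, Assumption~\ref{ass:main} holds, and the regret is at least $\eps\cS^\pi/2$. \qed

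\subsection{Proof of Proposition~\ref*{prop:compare}}

The first claim is Jensen's inequality. It is an equality for $H=1$ because $a_1$ is deterministic.

For the second claim, write $K=D_{\mathsf{KL}}(\pi\,\|\,\piref)$, and take $f$ from the converse in Lemma~\ref{lem:duality}. Let $\chi_h$ be the variance of $\pi(a\mid y_{1:h-1})/\piref(a\mid y_{1:h-1})$ when $a\sim\piref(\cdot\mid y_{1:h-1})$. Then $a_h=W_{h-1}^2\chi_h$. With $Q=\sum_hb_h$, \eqref{eq:cov} gives
\[
\cS^\pi\le\E_\pi\sum_h\sqrt{\chi_hb_h}\le\Big(\E_\pi\sum_h\chi_h\Big)^{1/2}\big(\E_\pi[Q]\big)^{1/2}.
\]
On $[0,A]$ we have $x\log x-x+1\ge(x-1)^2/(2A)$. The chain rule for relative entropy therefore gives $\E_\pi\sum_h\chi_h\le2AK$.

Next, $Q^n\le n!\sum_{h_1\le\dots\le h_n}b_{h_1}\cdots b_{h_n}$. We take expectations and sum out the indices from last to first using \eqref{eq:tail}. This gives the energy inequality $\E[Q^n]\le n!$, and hence $\E[\exp(Q/2)]\le2$. By the Donsker--Varadhan inequality, $\E_\pi[Q]\le2(K+\log2)$. Thus
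\[
\cS^\pi\le2\sqrt{AK(K+\log2)}\le2\sqrt A\,(K+\log2).
\]
Finally, $K\le\log\cC^\pi$ by Jensen's inequality. \qed

\section{Proofs from Section~\ref*{sec:lower}}

\subsection{The Construction}

Let $m=\lfloor(H-1)/D\rfloor\ge1$ and $M=2^m$. Since $m\ge H/D-1$, we have $M\ge C^{1/D}/2$. Let $K=6N^2$, let $\cA=[K]\times\{0,1\}^m$, and let $\piref$ be uniform.

An instance is specified by a \emph{key} $\kappa(u,n)\in\{0,1\}^m$ for each prefix $u$ and each index $n\in[K]$. The action $(n,w)$ taken after $u$ has the hidden \emph{label} $w\oplus\kappa(u,n)$. For any fixed keys, the labels along a response from $\piref$ are independent and uniform.

Let $h_i=1+(D-i)m$ for $0\le i\le D$. For $i\in[D]$, \emph{phase} $i$ consists of the $m$ steps $h_i+1,\dots,h_{i-1}$. The phases thus occur in the order $D,D-1,\dots,1$. Define bits $\sigma_D,\dots,\sigma_0$ as follows.
\begin{itemize}
\item $\sigma_D$ is the first bit of the label at step $1$.
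\item If $\sigma_i=1$, then $\sigma_{i-1}=1$ exactly when all $m$ labels of phase $i$ have first bit $1$.
\item If $\sigma_i=0$, then $\sigma_{i-1}=1$ exactly when the first label of phase $i$ is all ones.
\end{itemize}
The bit $\sigma_i$ is determined by the first $h_i$ labels. Whatever these labels are, $\sigma_{i-1}=1$ with conditional probability $1/M$.

Let $\Lambda$ be the event that $\sigma_i=0$ and $\sigma_{i-1}=1$ for some $i\in[D]$. Define
\[
\Delta=\min\big\{\tfrac12,\ \eps\sqrt{M/D}\big\},\qquad \rhat=\Delta(1+\sigma_0),\qquad \rstar=\rhat-\Delta\cdot\ind_\Lambda.
\]
Both rewards take values in $[0,2\Delta]\subseteq[0,1]$.

\paragraph{Prefix accuracy.}
Given a prefix, either $\Lambda$ has already occurred, or it can occur only if a phase that has not yet begun starts with the all-ones label. The latter has probability at most $D/M$. Hence $\|\rhat-\rstar\|_*^2\le\Delta^2D/M\le\eps^2$.

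\paragraph{The comparator.}
For the first $h_0$ steps, let $\pistar$ choose uniformly among the actions whose label has first bit $1$. Afterwards, let it follow $\piref$. It has step ratio $2$ and coverage $2^{h_0}\le C$. It makes every $\sigma_i$ equal to $1$, so $J(\pistar)=2\Delta$.

If a response has $\sigma_D=0$, then either $\sigma_0=0$ or $\Lambda$ occurs, so its true reward is at most $\Delta$. Therefore
\begin{equation}
\label{eq:lower-regret}
J(\pistar)-J(\pihat)\ge\Delta\cdot\Prb_{\pihat}(\sigma_D=0).
\end{equation}

\subsection{Supporting Lemma}

A \emph{$1$-tree} from a prefix $u$ is a path from $u$ to a complete response. An \emph{$(i+1)$-tree} from $u$ is such a path, called the spine, together with any number of $i$-trees from nodes of the spine. All of these pieces are edge-disjoint. Every $i$-tree is also an $(i+1)$-tree.

\begin{lemma}
\label{lem:hide}
Let $i\in[D]$, and fix an $i$-tree from a prefix $u$ with $|u|\le h_i$. Give the edges of the tree independent uniform labels. The joint law of the bits $\sigma_0$ at its leaves does not depend on the labels along $u$.
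\end{lemma}

\begin{proof}
For $i=1$ there is one leaf, and its bit $\sigma_0$ is Bernoulli$(1/M)$.

Suppose the claim holds for some $i<D$, and consider an $(i+1)$-tree from $u$ with $|u|\le h_{i+1}$. Let $u'$ be the node of the spine with $|u'|=h_i$, and condition on all labels along $u'$. The $i$-trees attached at or above $u'$, and the rest of the tree below $u'$, now have mutually independent labels. By induction, the leaf bits of each of these $i$-trees have a law that does not depend on the conditioning. The law of the other leaf bits depends only on the value of $\sigma_i$ at $u'$, because $\sigma_0$ is a function of $\sigma_i$ and the labels after step $h_i$. Since $|u|\le h_{i+1}$, this value is Bernoulli$(1/M)$ whatever the labels along $u$ are.
\end{proof}

\subsection{Proof of Theorem~\ref*{thm:lower}}

Draw all keys independently and uniformly. By conditioning on its internal randomness, we may assume that the algorithm is deterministic. Queries at complete responses give no new information, so we ignore them.

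A transcript lists the queries, the generated responses and their scores. Call it \emph{collision-free} if the first action generated by each query has an index $n$ that was not generated earlier at the same prefix. For any keys, the transcript is collision-free with probability at least $1-N^2/K=5/6$.

Fix a collision-free transcript. Each query adds a path of new edges, and distinct edges use distinct keys. Consider a query at a nonempty prefix $u$ of an earlier response $y'$. The last edge of $u$ was created either by $y'$ or by a response earlier in the chain that led to $y'$, which has smaller depth. As the algorithm has depth $D$, each edge out of $\varnothing$ is followed by a $D$-tree from a prefix of length $1=h_D$.

Given the keys, the probability of the transcript is a constant times the indicator that the keys assign the listed scores to the listed responses. The constant does not depend on the keys, because $\piref$ does not. By Lemma~\ref{lem:hide}, this indicator is independent of the root keys $(\kappa(\varnothing,n))_{n\in[K]}$. So the root keys remain uniform given the transcript. The output is a function of the transcript, and therefore has $\sigma_D=0$ with conditional probability $1/2$.

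On average over the keys, the output thus has $\sigma_D=0$ with probability at least $5/12\ge1/3$. The same holds for some fixed keys. For these keys, \eqref{eq:lower-regret} shows that the regret is at least
\[
\frac\Delta3\ \ge\ \frac13\min\bigg\{\frac12,\ \frac{\eps\,C^{1/(2D)}}{\sqrt{2D}}\bigg\}\ \ge\ \frac16\min\bigg\{1,\ \frac{\eps\,C^{1/(2D)}}{\sqrt D}\bigg\}.
\]
This proves the theorem. \qed

\section{Proofs from Section~\ref*{sec:algorithm}}

We first analyze Algorithm~\ref{alg:audit} for a fixed set $G$ and a fixed tolerance $M$, and then combine the results over levels. Throughout, $e=\rhat-\rstar$ and $g(u)=\E_{y\sim\piref(\cdot\mid u)}[e(y)]$.

\subsection{Preliminaries}

Algorithm~\ref{alg:main} uses only tolerances $16\le M\le64/\eps^2$. By the definition of $L$,
\[
MB^D\le2^L,\qquad D\le L,\qquad 2^{-L}\le\min\{\eps,\tfrac12\}.
\]
A call to \trace{} makes at most $\lceil\log_2(H+2)\rceil+1\le L$ direct calls to \audit. Since $k=18L$,
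\begin{equation}
\label{eq:eta}
\eta:=L^3\exp(-k/6)\le L^3\,2^{-4L}\le2^{-2L},\qquad\text{so}\qquad \eta\cdot MB^D\le\eps.
\end{equation}

\paragraph{Survival probabilities.}
For a response $y$, define a random sequence $c_1(y),\dots,c_D(y)$. Let $c_1(y)=(y,H,y)$ if $y\in G$, and $c_1(y)=\bot$ otherwise. Let $c_{s+1}(y)=\trace(c_s(y),s)$, where $\bot$ is mapped to $\bot$. The recursion terminates, because $\trace(\cdot,s)$ calls only $\audit(\cdot,s,\cdot)$, which calls only $\trace(\cdot,s')$ with $s'<s$.

Let $\tau_s(y)$ be the second entry of $c_s(y)$, or $-1$ if $c_s(y)=\bot$. It is nonincreasing in $s$. Its law depends only on $y$, and not on the prefix from which $y$ was generated. Define
\[
V_s(u)=\Prb\big(\tau_s(y)\ge|u|\big),\qquad y\sim\piref(\cdot\mid u),
\]
where the probability includes all randomness in the recursive calls. Then $V_{s+1}\le V_s$. For $|u|<H$,
\[
V_s(u)\ge\Prb\big(\tau_s(y)\ge|u|+1\big)=\E_{a\sim\piref(\cdot\mid u)}[V_s(ua)].
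\]
Hence $(V_s(y_{1:h}))_{0\le h\le H}$ is a nonnegative supermartingale under $\piref$.

We may realize a call $\audit(u,t,m)$ by drawing the whole sequence $c_1(y),\dots,c_t(y)$ in advance, independently for each of its samples. The candidates that remain at stage $s$ are those with $\tau_s(y)\ge|u|$.

\paragraph{Accurate calls.}
The \emph{outcome} of a call is either failure or the stage at which it succeeds. A call $\audit(u,t,m)$ is \emph{accurate} if one of the following holds:
\begin{itemize}
\item it succeeds at a stage $s$ with $V_s(u)\ge B^{-s}/(2m)$;
\item it fails, and $V_s(u)\le2B^{-s}/m$ for all $s\le t$.
\end{itemize}

\begin{lemma}
\label{lem:accurate}
A call with $t\le D$ is inaccurate with probability at most $L\exp(-k/6)$. For any $y$, with probability at least $1-\eta$, all calls that \trace{} makes directly while producing $c_2(y),\dots,c_D(y)$ are accurate.
\end{lemma}

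\begin{proof}
The number of samples with $\tau_s(y)\ge|u|$ is binomial with mean $\mu=kmB^tV_s(u)$. It is compared with the threshold $K=kB^{t-s}\ge k$. If $V_s(u)<B^{-s}/(2m)$, then $\mu<K/2$, and by the Chernoff bound the count reaches $K$ with probability at most $\exp(-K/6)$. If $V_s(u)>2B^{-s}/m$, then $\mu>2K$, and the count is below $K$ with probability at most $\exp(-\mu/8)\le\exp(-K/4)$. A union bound over the at most $L$ stages proves the first claim. The second follows because there are at most $L^2$ direct calls.
\end{proof}

No union bound over deeper calls is needed, since their errors are already part of the definition of $V_s$.

\paragraph{The law of a witness.}
Suppose $V_s(u)>0$. Let $\cZ(u,s)$ be the law of the witness of $c_s(y)$, for $y\sim\piref(\cdot\mid u)$, conditioned on $\tau_s(y)\ge|u|$. For $y\in G$, let $\cZ(y,0)$ be the point mass at $y$.

We give each candidate a \emph{rank}. The rank is initially $0$. When \trace{} moves the anchor, the rank becomes the stage at which its call $\audit(\cdot,\cdot,M)$ succeeded. Thus $c_s(y)$ has rank less than $s$.

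\begin{lemma}
\label{lem:witness}
All witnesses lie in $G$, and the following hold.
\begin{enumerate}
\item Given that $\audit(u,t,m)$ succeeds at stage $s$, its output has law $\cZ(u,s)$.
\item Given $y$, and given that $c_s(y)$ has anchor $u'$ and rank $s'$, its witness has law $\cZ(u',s')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Witnesses are created in $G$ and afterwards are only copied.

For the first part, condition on the indicators $\ind\{\tau_i(y)\ge|u|\}$ for all samples and all $i\le s$. These determine whether the call succeeds at stage $s$, and which sample it then selects. The samples are independent. By monotonicity of $\tau_i$, the conditioning on the selected sample is exactly the event $\tau_s(y)\ge|u|$.

For the second part, condition on $y$ and on the outcomes of all direct calls made for this candidate. These determine the anchor, the rank, and the call (if any) that supplied the witness. Each call uses fresh randomness, and its arguments depend only on $y$ and on earlier outcomes, because \trace{} never inspects a witness. The call that supplied the witness is therefore conditioned only on its own outcome, and the first part applies. If there is no such call, the rank is $0$ and the witness is $y=u'$.
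\end{proof}

\subsection{Supporting Lemmas}

Call a pair $(u,s)$ \emph{good} if either $s=0$ and $u\in G$, or $s\in[D]$ and $V_s(u)\ge B^{-s}/(2M)$.

\begin{lemma}[Success is safe]
\label{lem:sound}
Under Assumption~\ref{ass:main}, every good pair $(u,s)$ satisfies
\[
\E_{z\sim\cZ(u,s)}[e(z)]\le g(u)+5s\cdot\eps\sqrt{MB}.
\]
\end{lemma}

\begin{proof}
We use induction on $s$. If $s=0$, then $z=u$ and $g(u)=e(u)$.

Let $s\ge1$, draw $y\sim\piref(\cdot\mid u)$, and let $E$ be the event $\tau_s(y)\ge|u|$. Then $\Prb(E)=V_s(u)\ge B^{-s}/(2M)$. On $E$, let $u'$ be the anchor of $c_s(y)$, which extends $u$, and let $s'<s$ be its rank. Let $F\subseteq E$ be the event that, in addition,
\begin{equation}
\label{eq:valid}
(u',s')\text{ is good}\qquad\text{and}\qquad V_s(u')\le2B^{-(s-1)}.
\end{equation}

\emph{Step 1: $F$ is likely given $E$.} Suppose $E$ occurs and all direct calls for this candidate are accurate. If the anchor never moved, then $s'=0$ and $u'=y\in G$. Otherwise $\audit(u',\cdot,M)$ succeeded at stage $s'$. In both cases $(u',s')$ is good.

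The second condition in \eqref{eq:valid} is trivial for $s=1$. For $s\ge2$, the last call to \trace{} ended with $\mathit{lo}=|u'|\ge0$, so $\audit(u',s-1,1)$ failed. Hence $V_s(u')\le V_{s-1}(u')\le2B^{-(s-1)}$. By Lemma~\ref{lem:accurate} and \eqref{eq:eta},
\[
\Prb(F^c\mid E)\le\eta\cdot2MB^s\le2\eps.
\]

\emph{Step 2: the expected error moves little.} For $x>0$, let $U_x$ be the set of prefixes $w$ that extend $u$ and satisfy
\[
V_s(w)\le2B^{-(s-1)}\qquad\text{and}\qquad g(w)-g(u)\ge x.
\]
Let $T$ be the first $h\ge|u|$ with $y_{1:h}\in U_x$, and let $T=\infty$ if there is none. The process $g(y_{1:h})-g(u)$, for $h\ge|u|$, is a centered martingale whose final variance is at most $\eps^2$. Kolmogorov's maximal inequality gives $\Prb(T<\infty)\le\eps^2/x^2$.

If $F$ occurs and $g(u')-g(u)\ge x$, then $u'\in U_x$, and so $\tau_s(y)\ge T$. Since $T$ is a stopping time,
\[
\Prb\big(\tau_s(y)\ge T\big)=\E\big[V_s(y_{1:T})\,\ind\{T<\infty\}\big]\le2B^{-(s-1)}\cdot\frac{\eps^2}{x^2}.
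\]
Dividing by $\Prb(E)$ and integrating over $x$ gives
\[
\E\big[(g(u')-g(u))\,\ind_F\mid E\big]\le\int_0^\infty\min\Big\{1,\frac{4MB\eps^2}{x^2}\Big\}\,dx=4\eps\sqrt{MB}.
\]

\emph{Step 3: induction.} Let $z$ be the witness of $c_s(y)$. On $E$, the event $F$ depends only on $(u',s')$. By Lemma~\ref{lem:witness} and the induction hypothesis,
\[
\E\big[(e(z)-g(u'))\,\ind_F\mid E\big]\le5(s-1)\eps\sqrt{MB}.
\]
Outside $F$ we use $e(z)-g(u)\le2$. Adding the three bounds,
\[
\E[e(z)\mid E]-g(u)\le5(s-1)\eps\sqrt{MB}+4\eps\sqrt{MB}+4\eps\le5s\eps\sqrt{MB},
\]
where the last step uses $MB\ge16$.
\end{proof}

\begin{lemma}[Failure constrains every comparator]
\label{lem:complete}
Suppose $V_s(\varnothing)\le2B^{-s}/M$ for all $s\in[D]$. Then every policy $\pi$ satisfies
\[
\pi(G)\le\frac{P^\pi}{\sqrt M},\qquad\text{where}\quad P^\pi=2\sqrt D\,\big(1+\sqrt2\,\cS^\pi\big)+2\sqrt{\cC^\pi/B^D}.
\]
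\end{lemma}

\begin{proof}
Call a step from $w$ to $wa$ a \emph{leap} if, for some $s\in[D]$,
\[
V_s(w)\le2B^{-s}/M\qquad\text{and}\qquad V_s(wa)\ge B^{-s}/2.
\]
Let $\Lambda$ be the set of responses that contain a leap. We bound $\pi(\Lambda)$ and $\pi(G\setminus\Lambda)$ separately.

\emph{Responses with a leap.} Fix a prefix $u$ and a stage $s$, and draw $y\sim\piref(\cdot\mid u)$. Consider the first $h\ge|u|$, if any, with $V_s(y_{1:h})\le2B^{-s}/M$. By the maximal inequality for nonnegative supermartingales, $V_s$ reaches $B^{-s}/2$ after this time with probability at most $4/M$. So a leap occurs after $u$ with probability at most $4D/M$.

If $u$ already contains a leap, then $\ind_\Lambda$ has conditional variance zero. Otherwise its conditional mean, and hence its conditional variance, is at most $4D/M$. Thus
\[
\|\ind_\Lambda\|_*\le2\sqrt{D/M}\qquad\text{and}\qquad\piref(\Lambda)\le\min\{1,4D/M\}\le2\sqrt{D/M}.
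\]
Lemma~\ref{lem:duality} gives $\pi(\Lambda)\le2\sqrt{D/M}\,(1+\sqrt2\,\cS^\pi)$.

\emph{Responses without a leap.} Let $y\in G\setminus\Lambda$, and suppose all direct calls for $y$ are accurate. We claim that $c_D(y)\ne\bot$. There are two ways in which $\trace(c_t(y),t)$ could return $\bot$.
\begin{itemize}
\item The bisection ends with $\mathit{lo}=-1$. Then $\mathit{hi}=0\le\tau$, so $\audit(\varnothing,t,1)$ succeeded. This gives $V_s(\varnothing)\ge B^{-s}/2$ for some $s\le t$, which contradicts the hypothesis because $M\ge16$.
\item The bisection ends with $0\le\mathit{lo}<\tau$, and $\audit(y_{1:\mathit{lo}},t,M)$ fails. Then $V_s(y_{1:\mathit{lo}})\le2B^{-s}/M$ for all $s\le t$. Also $\mathit{hi}=\mathit{lo}+1\le\tau$, so $\audit(y_{1:\mathit{hi}},t,1)$ succeeded, and $V_s(y_{1:\mathit{hi}})\ge B^{-s}/2$ for some $s\le t$. This step is a leap, which contradicts $y\notin\Lambda$.
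\end{itemize}
By Lemma~\ref{lem:accurate}, each $y\in G\setminus\Lambda$ therefore has $\tau_D(y)\ge0$ with probability at least $1-\eta\ge1/2$. It follows that
\[
\piref(G\setminus\Lambda)\le2V_D(\varnothing)\le\frac{4}{MB^D}.
\]
By Cauchy--Schwarz, $\pi(G\setminus\Lambda)\le\sqrt{\cC^\pi\cdot\piref(G\setminus\Lambda)}\le2\sqrt{\cC^\pi/(MB^D)}$.
\end{proof}

\begin{lemma}[Cost of an audit]
\label{lem:cost}
A call $\audit(u,t,m)$ makes at most $kMB^t(1+kL)^{t-1}$ queries in total. The call $\audit(\varnothing,D,M)$ has depth at most $D$.
\end{lemma}

\begin{proof}
Let $N_t$ be the largest possible number of queries in a call with second argument $t$. The call draws at most $kMB^t$ responses itself. At a stage $s<t$, it traces fewer than $kB^{t-s}$ candidates, since otherwise it would have stopped. Each trace costs at most $LN_s$ queries. Therefore
\[
\frac{N_t}{B^t}\le kM+kL\sum_{s<t}\frac{N_s}{B^s},
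\]
and induction gives $N_t/B^t\le kM(1+kL)^{t-1}$. Each nested audit starts from a prefix of a response drawn by its parent audit, and has a strictly smaller second argument. This bounds the depth.
\end{proof}

\subsection{Proof of Theorem~\ref*{thm:main}}

Algorithm~\ref{alg:main} tries $\jmax-1\le L$ tolerances. For each one it tests at most $1+\lceil\log_2(2/\eps)\rceil\le L$ levels. There are thus at most $L^2$ top-level calls. The bounds on depth and query complexity follow from Lemma~\ref{lem:cost}, using $k=18L$, $M\le64/\eps^2$ and $1+kL\le19L^2$.

By Lemma~\ref{lem:accurate}, all top-level calls are accurate except with probability at most $\eta\le\eps$. The exceptional event adds at most $\eps$ to the regret. Condition on the outcomes of all top-level calls, and suppose that they are accurate. The outcomes determine the levels $v_j$, the selected index $\hat\jmath$, and the value
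\[
R=\max_j\,\{v_j-\lambda2^j\}=v_{\hat\jmath}-\lambda2^{\hat\jmath}.
\]

\emph{The value of the output.} The output $z$ comes from a call with $M=4^{\hat\jmath}$ and $G=\{y:\rhat(y)\ge v_{\hat\jmath}\}$ that succeeded at some stage $s\le D$. This call is accurate, so $(\varnothing,s)$ is good. Algorithm~\ref{alg:main} never inspects a witness, so by Lemma~\ref{lem:witness} the conditional law of $z$ is $\cZ(\varnothing,s)$. We have $z\in G$ and $5D\eps\sqrt{MB}=\lambda2^{\hat\jmath}$. Lemma~\ref{lem:sound} therefore gives
\begin{equation}
\label{eq:output}
\E[\rstar(z)]=\E[\rhat(z)]-\E[e(z)]\ge v_{\hat\jmath}-g(\varnothing)-\lambda2^{\hat\jmath}=R-g(\varnothing).
\end{equation}

\emph{The value of the comparator.} Let $x_j=R+\eps+\lambda2^j$. For $2\le j\le\jmax$, the definition of $R$ gives $x_j\ge v_j+\eps>0$. At level $v_j+\eps$, either an accurate call with $M=4^j$ failed, or the set $G$ is empty. In both cases Lemma~\ref{lem:complete} applies, so
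\[
\Prb_{\pistar}(\rhat\ge x_j)\le2^{-j}P^{\pistar}.
\]
Also $R\ge v_2-4\lambda\ge-4\lambda$, so $x_{\jmax+1}\ge\lambda(2^{\jmax+1}-4)\ge\lambda2^{\jmax}\ge1$. Since $x_{j+1}-x_j=\lambda2^j$,
\[
\E_{\pistar}[\rhat]=\int_0^1\Prb_{\pistar}(\rhat\ge x)\,dx\ \le\ x_2+\sum_{j=2}^{\jmax}\lambda2^j\cdot2^{-j}P^{\pistar}\ \le\ R+\eps+4\lambda+\jmax\lambda P^{\pistar}.
\]
By Lemma~\ref{lem:duality}, $J(\pistar)\le\E_{\pistar}[\rhat]-g(\varnothing)+\sqrt2\,\eps\cS^{\pistar}$.

We combine these bounds with \eqref{eq:output} and average over the outcomes. The terms $R$ and $g(\varnothing)$ cancel, which leaves
\[
J(\pistar)-J(\pihat)\le\sqrt2\,\eps\cS^{\pistar}+2\eps+4\lambda+\jmax\lambda P^{\pistar}.
\]
Substituting $\lambda=5\eps D\sqrt B$ and $\jmax\lesssim\log(2/\eps)$ gives \eqref{eq:main}. \qed

\subsection{Proofs of Corollaries~\ref*{cor:skyline} and~\ref*{cor:depth}}

\begin{proof}[Proof of Corollary~\ref{cor:skyline}]
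Let
\[
B_0=\lceil(76\ell^2)^{1/\delta}\rceil,\qquad B=\min\{B_0,\lceil C\rceil\},\qquad D=\lceil\log_BC\rceil.
\]
Then $C\le B^D\le BC\le2C^2$. Hence $L\le2\ell$ and $19L^2\le B_0^\delta$. If $D\ge2$, then $B=B_0$, and so $(19L^2)^{D-1}\le B^{\delta(D-1)}\le C^\delta$. The same bound is trivial if $D=1$. In both cases $D\lesssim1+\log C/\log\ell$.

Theorem~\ref{thm:main} now gives $N\lesssim L^3B\,C^{1+\delta}/\eps^2$. In \eqref{eq:main} we have $\cC^{\pistar}/B^D\le1$. Each of $B$, $D$, $L$ and $\log(2/\eps)$ is at most $\ell^{O(1/\delta)}$, which proves both bounds. The last claim follows from Proposition~\ref{prop:compare}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, apply Theorem~\ref{thm:main} with $B=\lceil C^{1/D}\rceil\le2C^{1/D}$. Then $\cC^{\pistar}/B^D\le1$, and $\cS^{\pistar}\le2\sqrt2\log(2C)$ by Proposition~\ref{prop:compare}. The regret is always at most $1$.
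\end{proof}

\subsection{Proof of Proposition~\ref*{prop:query}}

Let $\piref$ be uniform on $\{0,1\}^H$. Draw $y^\star$ uniformly, set $\rhat(y)=\rstar(y)=\ind\{y=y^\star\}$, and let $\pistar$ be the point mass at $y^\star$. This comparator has step ratio $2$, coverage $C$ and value $1$.

Couple the algorithm with a run in which every score is zero. The two runs agree until $y^\star$ is generated. The second run is independent of $y^\star$, and it generates or outputs at most $N+1$ responses. The algorithm therefore outputs $y^\star$ with probability at most $(N+1)/C\le1/2$. The same holds for some fixed $y^\star$. \qed

\end{document}
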